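\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{question}[thm]{Question}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pic}{Pic}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\vol}{vol}

\title[A sharp threshold for invariance of SDP exactness]
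{A sharp B\'ezout threshold for invariance of SDP exactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The set of objective functions for which the Shor relaxation of a quadratic
program is exact can change when the constraints are replaced by other
generators of their ideal. Lindberg and Rodriguez proved that it does not
change if the $m$ constraints attain the B\'ezout number $2^m$. We first show
that any degree above $\frac34\cdot 2^m$ suffices, with no assumption at
infinity, and that the constant $\frac34$ is optimal. We then give a necessary
and sufficient condition that applies to every ideal generated by quadrics.
Finally, we show that deciding this invariance is EXPSPACE-hard.
\end{abstract}

\maketitle

\section{Introduction}

A quadratically constrained quadratic program is a problem
\begin{equation}\tag{QCQP}\label{QP}
\min_{x\in\RR^n} f_0(x)\quad\text{subject to}\quad f_1(x)=\dots=f_m(x)=0,
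\end{equation}
where $f_0=x^TCx+2c^Tx$ and $f_i=x^TA_ix+2a_i^Tx+\alpha_i$, with $C$ and $A_i$
real symmetric. Its \emph{Shor relaxation} \cite{Shor} is the semidefinite
program (SDP)
\[
\min_{X\succeq xx^T}\ \tr(CX)+2c^Tx\quad\text{subject to}\quad
\tr(A_iX)+2a_i^Tx+\alpha_i=0,\quad 1\le i\le m.
\]
Sufficient conditions for this relaxation to solve \eqref{QP} appear, for
instance, in \cite{BY,KK,WK}. Cifuentes, Harris and Sturmfels \cite{CHS} keep
the constraints fixed and let the objective vary.

We call a polynomial of degree at most two a \emph{quadric}. For a list of real
quadrics $F=(f_1,\dots,f_m)$, we write $\cI(F)\subseteq\RR[x]$ for its ideal,
$\cI(F)_{\le2}$ for the space of quadrics in that ideal, and $\cV_\RR(F)$ and
$\cV_\CC(F)$ for its real and complex zero sets. Put
$H(\lambda)=C-\sum_i\lambda_iA_i$.

\begin{defn}[{\cite[Def.~3.2]{CHS}}]\label{def:region}
The \emph{SDP exact region} $\cR_F$ consists of all $(C,c)$ for which some
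$p\in\cV_\RR(F)$ and $\lambda\in\RR^m$ satisfy
\[
H(\lambda)\succ0,\qquad c-\sum_{i=1}^m\lambda_ia_i+H(\lambda)p=0 .
\]
\end{defn}

\begin{rem}\label{rem:cells}
Identify $(C,c)$ with the class of $f_0$ in $\RR[x]_{\le2}/\RR$. Completing the
square gives
\[
\cR_F=\bigcup_{p\in\cV_\RR(F)}S_p(F),\qquad
S_p(F)=\{(x-p)^TH(x-p):H\succ0\}+\spn F .
\]
In particular, $\cR_F$ depends only on $\spn F$.
\end{rem}

We say that $\cR_F$ is \emph{invariant} if $\cR_G=\cR_F$ for every list of
quadrics $G$ with $\cI(G)=\cI(F)$.

\begin{question}\label{q:main}
For which $F$ is $\cR_F$ invariant?
\end{question}

Lindberg and Rodriguez raised this question. They proved that $\cR_F$ is
invariant if $m\le n$ and the degree two parts $q_i$ of the $f_i$ satisfy
$\dim\cV_\CC(q_1,\dots,q_m)=n-m$ \cite[Thm.~2.4]{LR}. We know of no later
improvement. Their hypothesis says that the system has the largest possible
degree, $2^m$. Our main result, Theorem~\ref{thm:main}, replaces this by any
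degree larger than $\frac34\cdot2^m$, which is the best possible threshold.

The proof rests on Theorem~\ref{thm:CB}, which bounds the number of isolated
common zeros of $n+1$ independent quadratic forms on $\PP^n$ by
$\frac34\cdot2^n$. When the common zero set is \emph{finite}, this bound is not
new. It is a case of the Cayley--Bacharach conjecture of Eisenbud, Green and
Harris \cite{EGH}. For points on a smooth curve cut out by $n-1$ of the forms,
it follows from Lazarsfeld's gonality bound \cite[Exercise~4.12]{Laz97}; see
\cite{CDS,HLU} for further partial results. For every finite zero set it
follows from the Eisenbud--Green--Harris conjecture on Hilbert functions, which
is proved in characteristic zero in the recent preprint \cite{OA}.

Those results require a regular sequence of $n$ forms. The homogenization of an
affine system need not provide one: above our threshold, the locus at infinity
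can still have dimension close to $n/2$ (Example~\ref{ex:excess}). What is new
in Theorem~\ref{thm:CB} is that arbitrary components of positive dimension are
allowed. Its proof does not use \cite{OA}. Ein and Lazarsfeld \cite{EL} also
allow such components, in Cayley--Bacharach theorems for adjoint series twisted
by multiplier ideals.

Section~\ref{sec:2} states the threshold, shows that it is sharp, and reduces
it to the bound on isolated zeros. Section~\ref{sec:3} proves that bound.
Section~\ref{sec:4} answers Question~\ref{q:main} for arbitrary $F$ and shows
that the answer is hard to compute.

\section{Generators of ideals of large degree}\label{sec:2}

For $1\le m\le n$, let $\delta(F)$ be the number of isolated solutions of $F=0$
on a general $m$-dimensional affine subspace of $\CC^n$, each counted with the
length of its local ring. If $\dim\cV_\CC(F)=n-m$, this is the degree of
$\cI(F)$. By B\'ezout's theorem \cite[\S12.3]{Ful}, $\delta(F)\le2^m$, with
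equality exactly when the restricted system has no solution at infinity. Hence
\[
\dim\cV_\CC(q_1,\dots,q_m)=n-m\quad\Longleftrightarrow\quad\delta(F)=2^m .
\]
The following example shows that losing a quarter of the solutions can destroy
invariance.

\begin{example}\label{ex:sharp}
For $2\le m\le n$, let
\[
F=(x_1x_2,\ x_2^2+x_1-1,\ x_3^2-1,\ \dots,\ x_m^2-1).
\]
The first two equations have the three simple solutions $(1,0)$ and $(0,\pm1)$,
so $\delta(F)=\frac34\cdot2^m$. No $f_i$ contains the monomial $x_1^2$, so
$C_{11}>0$ throughout $\cR_F$.

The quadric $g=x_1f_2-x_2f_1=x_1^2-x_1$ lies in $\cI(F)$. Put $G=(F,g)$ and
pick $p\in\cV_\RR(F)$. The objective $\|x-p\|^2-2g$ lies in $\cR_G$ and has
$C_{11}=-1$. Thus $\cR_F$ is not invariant. \hfill$\diamond$
\end{example}

No smaller loss has this effect. The reason is the following theorem, proved in
Section~\ref{sec:3}. We write $|Z|$ for the length of a finite scheme $Z$.

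\begin{thm}\label{thm:CB}
Let $Q$ be an $(n+1)$-dimensional space of quadratic forms on $\PP^n_\CC$,
whose base scheme may have any dimension. Let $Z$ be a set of isolated points
of the base scheme, with its scheme structure. If the ideal of $Z$ is locally
generated by $n$ elements, then $|Z|\le\frac34\cdot2^n$.
\end{thm}

\begin{thm}\label{thm:main}
Let $F$ be a list of $m\le n$ quadrics with $\delta(F)>\frac34\cdot2^m$. Then
every list of quadrics that generates $\cI(F)$ has the same span as $F$, and
$\cR_F$ is invariant. For all $2\le m\le n$, both conclusions fail for some $F$
with $\delta(F)=\frac34\cdot2^m$.
\end{thm}

\begin{proof}
The ideal $\cI(F)$ has an isolated zero on an affine space of dimension $m$. By
Krull's height theorem, every generating list spans a space of dimension at
least $m$. In particular, the $f_i$ are linearly independent. By
Remark~\ref{rem:cells}, it now suffices to show that $\cI(F)_{\le2}=\spn F$.

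Suppose $g\in\cI(F)_{\le2}\setminus\spn F$. Evaluation at $m+1$ general points
is injective on the complex span of $f_1,\dots,f_m,g$. These points span a
general affine subspace $\Lambda\cong\CC^m$. Restricting to $\Lambda$ and
homogenizing to degree two therefore gives an $(m+1)$-dimensional space of
quadratic forms on $\PP^m$. On $\Lambda$, its base scheme is defined by
$f_1,\dots,f_m$ alone. Theorem~\ref{thm:CB} gives
$\delta(F)\le\frac34\cdot2^m$, a contradiction.

The last assertion is Example~\ref{ex:sharp}.
\end{proof}

If enough solutions are real, no other quadratic description of the feasible
set enlarges the region, whatever ideal it generates.

\begin{cor}
Let $m=n$, and suppose that $F=0$ has more than $\frac34\cdot2^n$ real
solutions with invertible Jacobian. Then $\cR_G\subseteq\cR_F$ for every list
of quadrics $G$ with $\cV_\RR(G)=\cV_\RR(F)$.
\end{cor}

\begin{proof}
For $g\in G$, these solutions are reduced isolated zeros of $(F,g)$.
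Theorem~\ref{thm:CB} forces $g\in\spn F$. Now apply Remark~\ref{rem:cells}.
\end{proof}

\begin{example}\label{ex:excess}
Let $m=n$ and $f_i=\ell_i\ell_i'$, where $\ell_i$ is a general affine function
of $x_1,\dots,x_n$ and $\ell_i'$ is a general affine function of
$x_{k+1},\dots,x_n$. A choice of one factor from each $f_i$ gives one solution
if at least $k$ of the $\ell_i$ are chosen, and none otherwise. So
$\delta(F)=\sum_{j\ge k}\binom nj$.

If $k\le n/2-\sqrt n$, then Chebyshev's inequality gives
$\delta(F)\ge\frac78\cdot2^n$, and Theorem~\ref{thm:main} applies. Here
$\dim\cV_\CC(q_1,\dots,q_n)\ge k$, whereas \cite[Thm.~2.4]{LR} needs this
dimension to be zero. \hfill$\diamond$
\end{example}

\section{Isolated zeros of quadrics}\label{sec:3}

This section proves Theorem~\ref{thm:CB}, and its notation is independent of
the other sections. Two independent binary quadratic forms share at most one
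linear factor, which settles $n=1$. So let $n\ge2$, and assume for a
contradiction that
\[
|Z|>\tfrac34\cdot2^n .
\]

As in \cite{EL}, we blow up the rest of the base scheme. We then find a pencil
of small degree on a surface section, lift it one dimension at a time, and rule
it out by a volume estimate. The use of Bogomolov instability on a surface
follows Reider and Lazarsfeld \cite{Laz97}; compare \cite{HLU}. Paoletti
\cite{Pao} used instability to extend pencils from a divisor. Our lifting step
adapts Mumford's derivation of the vanishing theorem from Bogomolov's theorem.

We write line bundles additively and use four standard results. In them, $Y$ is
a normal projective variety of dimension $j\ge2$ over an algebraically closed
field of characteristic zero, and $L$ is a nef line bundle with $L^j>0$.

\begin{enumerate}
\item[(T1)] \emph{Hodge index theorem.} Every Cartier divisor $D$ satisfies
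$(DL^{j-1})^2\ge(D^2L^{j-2})\,L^j$. (For ample $L$, cut down to a surface; the
nef case is a limit.)
\item[(T2)] \emph{Bogomolov's theorem} \cite[Thm.~7.3.1]{HL}. Let $Y$ be
smooth, $H$ ample, and $V$ a vector bundle of rank two with
$(c_1^2-4c_2)H^{j-2}>0$. Then $V$ has a unique saturated invertible subsheaf
$M$ with $(2M-c_1)H^{j-1}>0$.
\item[(T3)] \emph{Vanishing.} $H^1(Y,-L)=0$. (Apply the Kawamata--Viehweg
theorem \cite[Thm.~4.3.1]{Laz04} on a resolution.)
\item[(T4)] \emph{Siu's inequality} \cite[\S2.2]{Laz04}. Let
$\vol(D)=\limsup_k j!\,h^0(kD)/k^j$. Then $\vol(L)=L^j$, and
$\vol(L-B)\ge L^j-jL^{j-1}B$ for every nef $\mathbb{Q}$-divisor $B$.
\end{enumerate}

\subsection{Generic complete intersections}
Write the base ideal of $Q$ as $\cI_Z\cdot\mathfrak b$, where $\mathfrak b$ is
the unit ideal near $Z$. By Hironaka's theorem there is a sequence of blowups
with smooth centers $\pi:X\to\PP^n$, an isomorphism near $Z$, such that
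$\mathfrak b\cO_X=\cO_X(-E)$ with $E$ effective. The group $\Pic(X)$ is
countable. Put
\[
L=\pi^*\cO(2)-E,\qquad d=L^n,\qquad \Delta=4|Z|-3d .
\]
Then $Q\subseteq H^0(X,L)$ has base scheme exactly $Z$, so $L$ is nef.

Let $K$ be the function field of the affine space $Q^n$, and let
$u_1,\dots,u_n\in Q\otimes K$ be the generic members. For $0\le j\le n$, define
\[
X_j=\{u_1=\dots=u_{n-j}=0\}\subseteq X_K .
\]
The same equations define a subvariety $U_j$ of $(X\setminus Z)\times Q^n$,
which is a vector bundle over $X\setminus Z$. The generic fiber of
$U_j\to Q^n$ is $X_j\setminus Z$, which is therefore empty or smooth of
dimension $j$. Since $Z$ is finite and nonempty, $X_j$ is a local complete
intersection of pure dimension $j$.

In particular, $|X_0|=d$. The ideal of $Z$ needs only $n$ generators locally,
so $u_1,\dots,u_n$ generate it near $Z$, by Nakayama's lemma. Also
$d=\vol(L)\le2^n$. Hence
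\begin{equation}\label{eq:basic}
|X_0\setminus Z|=d-|Z|,\qquad d>0,\qquad \Delta>0 .
\end{equation}

\begin{lem}\label{lem:sections}
For $2\le j\le n$, the scheme $X_j$ is geometrically integral and normal. Every
Weil divisor on $X_j$ is Cartier, and its class comes from $\Pic(X)$.
\end{lem}

\begin{proof}
The scheme $X_j$ is Cohen--Macaulay and smooth off a finite set, so it is
geometrically normal. Descending induction with (T3) gives $H^0(X_j,\cO)=K$, so
it is geometrically integral. Finally, the maps
\[
\Pic(X)\to\Cl(U_j)\to\Cl(X_j\setminus Z)=\Cl(X_j)
\]
are onto. For the first, $U_j$ is a vector bundle over an open subset of $X$.
For the second, take closures of prime divisors.
\end{proof}

From now on, divisors and sections on $X_j$ are defined over $K$. For divisors
on $X_j$ with $j\ge2$, set
\[
\ip{D}{D'}=D\cdot D'\cdot L^{j-2}.
\]
This number is unchanged by restriction from $X_{j+1}$ to $X_j$, so it comes
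from a single bilinear form on $\Pic(X)$. Since $L$ is nef, $\ip DL\ge0$ for
effective $D$, and $\ip D{D'}\ge0$ for effective $D,D'$ with no common
component. Moreover,
\begin{equation}\label{eq:moving}
h^0(X_j,D)\ge2\quad\Longrightarrow\quad\ip DL>0 .
\end{equation}
To see this, write a multiple of the big divisor $L$ as ample plus effective.
The members of $|D|$ have infinitely many prime components in total, so one of
them is not contained in the effective part. On that component $L$ is nef and
big.

Define
\begin{align*}
\cP&=\{D:\ip DD>0,\ \ip DL>0\},\\
\overline\cP&=\{D:\ip DD\ge0,\ \ip DL\ge0\}.
\end{align*}
By (T1), the form is negative semidefinite on $L^\perp$. This gives the usual
properties of a light cone:
\begin{enumerate}
\item[(P1)] every class of positive square lies in $\cP$ or in $-\cP$;
\item[(P2)] $\cP+\overline\cP\subseteq\cP$;
\item[(P3)] $\ip D{D'}>0$ if $D\in\cP$, $D'\in\overline\cP$ and $\ip{D'}L>0$.
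\end{enumerate}

We need (T2) on the possibly singular $X_j$, with $L$ in place of an ample
divisor.

\begin{lem}\label{lem:bog}
Let $V$ be a vector bundle of rank two on $X_j$, where $j\ge2$, and suppose
$\Delta_V:=(c_1^2-4c_2)L^{j-2}>0$. Then there are a line bundle $M$ and a map
$M\to V$ vanishing on no divisor, such that $N=2M-c_1$ lies in $\cP$ and
$\ip NN\ge\Delta_V$.
\end{lem}

\begin{proof}
Let $\mu:Y\to X_j$ be a resolution over $K$. Choose an ample $H$ on $Y$ and put
$L_t=\mu^*L+tH$. Choose a rational $t_0>0$ such that
$\mu^*(c_1^2-4c_2)L_t^{j-2}>0$ for $0\le t\le t_0$. By (T2), there is a
saturated invertible subsheaf $M'\subset\mu^*V$ for which $N'=2M'-\mu^*c_1$
satisfies $N'L_{t_0}^{j-1}>0$. It is unique, so it is defined over $K$.

The zero scheme of $M'\to\mu^*V$ is an effective cycle $\xi$ of codimension
two, possibly zero, and it represents $c_2(\mu^*V(-M'))$. Thus
\[
N'^2=\mu^*(c_1^2-4c_2)+4\xi .
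\]
So $N'^2L_t^{j-2}>0$ on $[0,t_0]$, and $N'^2L_0^{j-2}\ge\Delta_V$. By (T1),
$N'L_t^{j-1}$ has no zero on $[0,t_0]$. It is therefore positive at $t=0$.

Let $M=\mu_*M'$ as a divisor class, which is Cartier by
Lemma~\ref{lem:sections}. Since $\mu$ is an isomorphism off a set of
codimension two in the normal variety $X_j$, we obtain a map $M\to V$ vanishing
on no divisor. Write $N'=\mu^*N+R$ with $R$ exceptional. The projection formula
gives $RL_0^{j-1}=0$ and $R\cdot\mu^*N\cdot L_0^{j-2}=0$. Then
$R^2L_0^{j-2}\le0$ by (T1). Hence $\ip NL>0$ and
$\ip NN\ge N'^2L_0^{j-2}\ge\Delta_V$.
\end{proof}

\subsection{Pencils of small degree}

\begin{defn}
Let $2\le j\le n$. A class $A\in\Pic(X)$ is \emph{small on $X_j$} if
\begin{enumerate}
\item[(i)] $h^0(X_j,A)\ge2$;
\item[(ii)] $\ip AC\ge0$ for every effective divisor $C$ on $X_j$;
\item[(iii)] $N_A:=L-2A$ lies in $\cP$, and $\ip{N_A}{N_A}\ge\Delta$.
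\end{enumerate}
\end{defn}

\begin{prop}\label{prop:start}
Some class is small on $X_2$.
\end{prop}

\begin{proof}
Complete $u_1,\dots,u_n$ to a basis of $Q\otimes K$ by an element $g$. On
$X_2$, let $V$ be the kernel of
\[
(u_{n-1},u_n,g):\cO^{\oplus3}\longrightarrow L .
\]
Off $Z$ this map is onto, so $V$ is a subbundle there. Near a point of $Z$, the
pair $u_{n-1},u_n$ is a regular sequence and $g=au_{n-1}+bu_n$. There $V$ is
free, with basis $(a,b,-1)$ and $(u_n,-u_{n-1},0)$. Hence $V$ is a vector
bundle of rank two with $c_1=-L$.

The third coordinate is a section of $V^\vee$. It does not vanish on $Z$, and
off $Z$ its zero scheme is $\{u_{n-1}=u_n=0\}$. By \eqref{eq:basic},
$c_2=d-|Z|$. Therefore $\Delta_V=\Delta>0$.

Take $M$ from Lemma~\ref{lem:bog} and let $A\in\Pic(X)$ restrict to $-M$. Then
(iii) holds. The map $M\to\cO^{\oplus3}$ consists of three sections of $A$ with
finitely many common zeros, which gives (ii).

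If (i) failed, these three sections would be proportional. Then
$u_{n-1},u_n,g$ would be linearly dependent over $K$ on $X_2$. But each
restriction $H^0(X_{j+1},L)\to H^0(X_j,L)$ has kernel $H^0(X_{j+1},\cO)=K$. So
the kernel of $Q\otimes K\to H^0(X_2,L)$ has dimension at most $n-2$, and it is
spanned by $u_1,\dots,u_{n-2}$. This proves (i).
\end{proof}

Sections of a small class need not extend from $X_j$ to $X_{j+1}$. The key
point is that they extend after adding an effective divisor, and that this
costs nothing in (iii).

\begin{prop}\label{prop:lift}
If $2\le j<n$ and some class is small on $X_j$, then some class is small on
$X_{j+1}$.
\end{prop}

\begin{proof}
Let $A$ be small on $X_j$, and put $Y=X_{j+1}$ and $P=L-A$. By (i) and (ii),
$A\in\overline\cP$. So $P=N_A+A\in\cP$ by (P2).

\emph{Step 1: extending one section.} Let $s\in H^0(X_j,A)$. Its coboundary
$\partial s\in H^1(Y,-P)$ defines an extension on $Y$,
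\[
0\longrightarrow\cO\longrightarrow V\longrightarrow P\longrightarrow0,
\]
with $\Delta_V=\ip PP>0$. Lemma~\ref{lem:bog} gives a map $M\to V$ with
$2M-P\in\cP$, and then $M\in\cP$ by (P2).

The composite $\sigma:M\to P$ is nonzero. Otherwise $-M$ would be effective,
contrary to $\ip ML>0$. Let $D$ be the zero divisor of $\sigma$, so that
$M=P-D$. On a prime component $C$ of $D$, the map $M|_C\to V|_C$ is nonzero and
lands in $\cO_C$. So $-M|_C$ has a nonzero section, and
\begin{equation}\label{eq:neg}
\ip MC\le0\quad\text{for every prime component $C$ of $D$}.
\end{equation}
In particular, $X_j$ is not a component of $D$, because $\ip ML>0$.

The extension splits after pullback along $\sigma$. This means that
$\partial(\sigma s)=\sigma\,\partial s=0$. Hence $\sigma s$ extends to a
section of $A+D$ on $Y$.

\emph{Step 2: extending two sections.} Take independent
$s_0,s_1\in H^0(X_j,A)$. Apply Step~1 to $s_0+ts_1$ for each $t\in\CC$,
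obtaining $M_t$ and $D_t$. Since $\Pic(Y)$ is countable, $D_t\sim D_{t'}$ for
some $t\ne t'$.

We claim that $D_t=D_{t'}$. If not, cancel their common part. This leaves
distinct, linearly equivalent effective divisors $\Gamma\le D_t$ and
$\Gamma'\le D_{t'}$ with no common component. Then
$\ip\Gamma\Gamma=\ip\Gamma{\Gamma'}\ge0$, and $\ip\Gamma L>0$ by
\eqref{eq:moving}. Now (P3) gives $\ip{M_t}\Gamma>0$, which contradicts
\eqref{eq:neg}.

Write $D=D_t$ and $M=P-D$, and set
\[
B=A+D=L-M .
\]
The sections $\sigma(s_0+ts_1)$ and $\sigma(s_0+t's_1)$ are independent on
$X_j$, and both extend to $Y$. So $B$ satisfies (i) on $Y$.

\emph{Step 3: the numerical conditions.} Let $C$ be a prime divisor on $Y$.
Then $\ip AC\ge0$, because either $C=X_j$ or $C$ restricts to an effective
divisor on $X_j$. If $C$ is not a component of $D$, then $\ip DC\ge0$, and so
$\ip BC\ge0$. If it is a component, then $\ip BC=\ip LC-\ip MC\ge0$ by
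\eqref{eq:neg}. This proves (ii).

For (iii), note that $N_B=N_A-2D$ and $N_A-D=M-A$. Therefore
\[
\ip{N_B}{N_B}-\ip{N_A}{N_A}=4\ip AD-4\ip MD\ge0,
\]
and $\ip{N_B}{N_B}\ge\Delta>0$. By (P3) and \eqref{eq:neg},
\[
\ip{N_B}M=\ip{N_A}M-2\ip DM>0 .
\]
So $N_B\notin-\cP$, again by (P3), and (P1) gives $N_B\in\cP$.
\end{proof}

\subsection{The volume estimate}

\begin{proof}[Proof of Theorem~\ref{thm:CB}]
By Propositions~\ref{prop:start} and~\ref{prop:lift}, some class $A$ is small
on $X_n=X_K$. Flat base change gives $h^0(X,A)\ge2$. Define a rational number
$\varepsilon$ by
\[
2\,AL^{n-1}=(1-\varepsilon)d .
\]
Then $\ip{N_A}L=\varepsilon d$ and $0<\varepsilon\le1$. By (iii) and (T1),
$4|Z|-3d\le\varepsilon^2d$. Equivalently,
\begin{equation}\label{eq:upper}
\tfrac43|Z|\le d\,(1+\tfrac13\varepsilon^2).
\end{equation}

Choose a pencil in $|A|$ and resolve its base locus by further blowups. Keep
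the name $L$ for the pullback, and let $B$ be a general member of the moving
part. Then $B$ is nef and $BL^{n-1}\le AL^{n-1}$.

Put $t=2\varepsilon/n$. The pushforward of $B$ to $\PP^n$ has degree at least
one, because $B$ moves. The pushforward of $L$ has degree at most two. Pushing
forward is injective on sections, so $\vol(L-tB)\le(2-t)^n$. With (T4), this
gives
\[
d\,(1-\varepsilon+\varepsilon^2)=d-nt\,AL^{n-1}\le\vol(L-tB)
\le2^n\Bigl(1-\frac\varepsilon n\Bigr)^n\le2^ne^{-\varepsilon}.
\]
Since $e^\varepsilon\ge1+\varepsilon+\frac12\varepsilon^2$ and
$1-\varepsilon+\varepsilon^2\ge\frac34$, we have
\[
e^\varepsilon(1-\varepsilon+\varepsilon^2)
\ge1+\varepsilon^3+\tfrac38\varepsilon^2\ge1+\tfrac13\varepsilon^2 .
\]
Thus $d(1+\frac13\varepsilon^2)\le2^n$. By \eqref{eq:upper},
$|Z|\le\frac34\cdot2^n$, contrary to our assumption.
\end{proof}

\section{Generators of arbitrary ideals}\label{sec:4}

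We now drop all assumptions on $m$ and $\delta(F)$. Convex duality tells us
when two lists have the same region, and syzygies tell us which lists generate
the ideal.

\subsection{A necessary and sufficient condition}
Fix $p\in\RR^n$. Every linear functional on $\RR[x]_{\le2}/\RR$ can be written
uniquely as
\[
\phi(f)=\tr(A_fY)+v^T\nabla f(p),
\]
where $A_f$ is the matrix of the degree two part of $f$, the matrix $Y$ is
symmetric, and $v\in\RR^n$. We call $\phi$ \emph{positive at $p$} if
$Y\succeq0$.

\begin{prop}\label{prop:dual}
Let $F$ and $G$ be lists of quadrics with the same real zero set $\cV$. Then
$\cR_F=\cR_G$ if and only if, among the functionals that are positive at some
point of $\cV$, the same ones vanish on $F$ and on $G$. If $\cV$ lies in no
affine hyperplane, this holds if and only if $\spn F=\spn G$.
\end{prop}

\begin{proof}
An objective in $S_p(F)$ or $S_p(G)$ has $p$ as its unique minimizer on $\cV$.
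So $\cR_F=\cR_G$ exactly when $S_p(F)=S_p(G)$ for all $p\in\cV$. The set
$S_p(F)$ is a linear image of an open convex cone, so it is relatively open. It
is therefore determined by its closure, and hence by its dual cone. That dual
cone consists of the functionals that are positive at $p$ and vanish on $F$.
This proves the first claim.

Now let $p,p_1,\dots,p_n\in\cV$ be affinely independent, and suppose
$\cR_F=\cR_G$. The functional $\psi(f)=\sum_j(f(p_j)-f(p))$ vanishes on $F$ and
$G$. Its matrix at $p$ is $\sum_j(p_j-p)(p_j-p)^T\succ0$. If $\phi$ is any
functional vanishing on $F$, then $\phi+t\psi$ is positive at $p$ for large
$t$, so $\phi$ vanishes on $G$. Thus $\spn G\subseteq\spn F+\RR$, and
evaluation at $p$ removes the constants. By symmetry the spans agree. The
converse is Remark~\ref{rem:cells}.
\end{proof}

Let $h=(h_1,\dots,h_r)$ be a basis of $\cI(F)_{\le2}$. Let $\Theta(x)$ be a
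polynomial matrix whose rows generate the module of syzygies
$\{s\in\RR[x]^r:\sum_is_ih_i=0\}$, and put
\[
\Sigma=\{y\in\RR^r:\Theta(z)y=0\ \text{for some }z\in\CC^n\}.
\]

\begin{thm}\label{thm:criterion}
The region $\cR_F$ is invariant if and only if
$(\phi(h_1),\dots,\phi(h_r))\in\Sigma$ for every functional $\phi$ that is
positive at some point of $\cV_\RR(F)$. If $\cV_\RR(F)$ lies in no affine
hyperplane, then $\cR_F$ is invariant if and only if $\Sigma=\RR^r$.
\end{thm}

\begin{proof}
Note that $0\in\Sigma$. For $y\ne0$, let $W_y$ be the hyperplane
$\{\sum_i\lambda_ih_i:\lambda^Ty=0\}$ of $\cI(F)_{\le2}$. Sending $h_i$ to
$y_i$ gives an isomorphism of modules
\[
\cI(F)/\cI(W_y)\cong\RR[x]/(\text{entries of }\Theta(x)y).
\]
By the Nullstellensatz, $W_y$ generates $\cI(F)$ exactly when $y\notin\Sigma$.

$(\Rightarrow)$ Suppose that $\phi$ is positive at a point of $\cV_\RR(F)$ and
that $y=\phi(h)\notin\Sigma$. A basis $G$ of $W_y$ generates $\cI(F)$, and so
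does $h$. The functional $\phi$ vanishes on $G$ but not on $h$. By
Proposition~\ref{prop:dual}, $\cR_G\ne\cR_h$.

$(\Leftarrow)$ If $\cR_F$ is not invariant, then $\cR_G\ne\cR_h$ for some
generating list $G$. Since $G\subseteq\spn h$, Proposition~\ref{prop:dual}
gives a functional $\phi$, positive at a point of $\cV_\RR(F)$, with
$\phi(G)=0$ and $y=\phi(h)\ne0$. Then $G\subseteq W_y$, so $y\notin\Sigma$.

If $\cV_\RR(F)$ lies in no affine hyperplane, Proposition~\ref{prop:dual} shows
that invariance holds exactly when no proper subspace of $\cI(F)_{\le2}$
generates $\cI(F)$. This means that no $W_y$ does, or $\Sigma=\RR^r$.
\end{proof}

\begin{example}\label{ex:homog}
If every $f_i$ is a quadratic form, then so is every $h_i$, and all syzygies
vanish at the origin. Thus $\Sigma=\RR^r$, and $\cR_F$ is invariant whatever
its degree. \hfill$\diamond$
\end{example}

\subsection{The complexity of deciding invariance}
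Theorem~\ref{thm:criterion} asks for all quadrics in the ideal and their
syzygies. The next result shows that no equivalent test runs in polynomial
space. In contrast with Example~\ref{ex:homog}, one inhomogeneous equation is
enough for this.

\begin{thm}
Given a list $F$ of quadrics with rational coefficients, it is EXPSPACE-hard to
decide whether $\cR_F$ is invariant. This remains true if all members of $F$
but one are quadratic forms.
\end{thm}

\begin{proof}
Mayr and Meyer \cite{MM} proved that deciding $g_0\in(g_1,\dots,g_k)$ for
rational polynomials is EXPSPACE-hard. As EXPSPACE is closed under complement,
it suffices to construct, in polynomial time, a list $F$ whose region is
invariant exactly when $g_0\notin(g_1,\dots,g_k)$.

After introducing variables for intermediate products, we may assume that the
$g_i$ are quadrics in $x_1,\dots,x_n$. We may also assume that $g_0,\dots,g_k$
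are linearly independent. Indeed, dependent generators can be discarded, and if
$g_0$ is in the span of the others we replace the instance by $x_1^2\in(x_1)$.

Let $x=(x_0,\dots,x_n)$ and $y=(y_0,\dots,y_n)$. Let $B_i(x,y)$ be the
symmetric bilinear form with $B_i(x,x)=x_0^2\,g_i(x_1/x_0,\dots,x_n/x_0)$. With
further variables $s,t,w,a,b,c$, define
\begin{align*}
E&=(B_1,\dots,B_k,\ ty_0-sx_0,\dots,ty_n-sx_n,\ x_0w-t^2),\\
F&=(E,\ ab-B_0,\ a(c-b),\ c-bt).
\end{align*}
Then $(t-1)B_0\in\cI(F)$. Let $R=\RR[x,y,s,t,w]/\cI(E)$. We have
\[
R/(t-1)\cong\RR[x,x_0^{-1},s]\big/\bigl(sB_1(x,x),\dots,sB_k(x,x)\bigr),
\]
and $B_0$ corresponds to $sB_0(x,x)$. So $g_0\in(g_1,\dots,g_k)$ exactly when
$B_0=0$ in $R/(t-1)$. Since $R$ is graded, this holds exactly when $t^NB_0=0$
in $R$ for some $N$.

Let $J=\cI(F,B_0)=\cI(E,B_0,ab,c-bt)$. We claim that
\begin{equation}\label{eq:J}
J_{\le2}=\spn(F,B_0).
\end{equation}
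The forms in $(E,B_0)$ stay independent after setting $t=0$, so their span
contains no nonzero multiple of $t$. Modulo $\spn(ab,ac,c-bt)$, every quadric
has the form
\[
r_0+ar_1+\gamma a^2+br_2+c\ell+\gamma_0b^2+\gamma_1bc+\gamma_2c^2 .
\]
Here $r_0,r_1,r_2,\ell\in\RR[x,y,s,t,w]$, with $r_0$ a quadric, $r_1,r_2$
affine and $\ell$ a linear form, while $\gamma$ and the $\gamma_i$ are
constants. The quotient by $J$ is $(R/(B_0))[a,b]/(ab)$, with $c=bt$. So if
this quadric lies in $J$, then each of
\[
r_0,\quad r_1,\quad\gamma,\quad r_2+t\ell,\quad\gamma_0+\gamma_1t+\gamma_2t^2
\]
lies in $\spn(E,B_0)$. This forces $r_1,r_2,\ell,\gamma$ and the $\gamma_i$ to
vanish, and \eqref{eq:J} follows.

Suppose first that $g_0\notin(g_1,\dots,g_k)$. The substitution $b=c=1$,
$a=B_0$ defines a map to $R/(t-1)$ that kills $F$ but not $B_0$. So
$B_0\notin\cI(F)$, and \eqref{eq:J} gives $\cI(F)_{\le2}=\spn F$. In the local
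ring at the origin, $t-1$ is a unit, so $\cI(F)$ and $J$ agree there. Take
$c-bt$ as a coordinate in place of $c$. Then $J$ is generated by this
coordinate and by $|E|+2$ independent quadratic forms in the others. It
therefore needs $|E|+3=|F|$ generators at the origin. Hence every list of
quadrics generating $\cI(F)$ has the same span as $F$, and $\cR_F$ is
invariant.

Suppose instead that $g_0\in(g_1,\dots,g_k)$. Then
$B_0\equiv t^NB_0\equiv0$ modulo $\cI(F)$. However, $B_0\notin\spn F$, because
$\spn(F,B_0)$ contains the $|F|+1$ independent quadrics $E,B_0,ab,ac,c-bt$. The
set $\cV_\RR(F)$ contains every coordinate axis other than those of $t$ and
$c$. It also contains the two points with $t=x_0=w=1$, $b=c\in\{0,1\}$, and all
other coordinates zero. So it lies in no affine hyperplane, and
Proposition~\ref{prop:dual} gives $\cR_F\ne\cR_{(F,B_0)}$.
\end{proof}

\end{document}
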